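# The Number of Steady-State Experiments Needed to Optimize a Homogeneous Data Center with Unknown Airflow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy-optimal workload distribution of a data center depends on its heat recirculation matrix, and identifying this matrix takes one steady-state experiment per rack. We ask how many experiments the optimum itself requires. We consider $n$ identical racks with positive idle power, divisible workload and exact temperature readings, and assume that every rack exchanges some air with the cooling unit. If no rack is idle at the optimum, a randomized procedure reaches the optimal temperatures to relative accuracy $\varepsilon$ with a number of experiments that is polylogarithmic in $n$, $1/\varepsilon$ and the peak-to-idle power ratio. The bound holds for every such airflow, whichever racks run at capacity. If idle racks are allowed and the racks share one temperature threshold, the same procedure comes within a factor $2+\varepsilon$ of the smallest peak temperature rise. Any fixed factor below 2 requires a number of experiments linear in $n$.

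## I. Introduction

The cooling of a data center becomes cheaper as its supply air becomes warmer, and the placement of jobs decides how warm that air may be. Van Damme, De Persis and Tesi [1] turn this into a linear program for identical racks. They characterize its solution when no workload constraint is active and when some racks are fully loaded, and they design controllers for the first case. Both the program and the controllers are written in terms of the recirculation matrix, which an operator first has to measure.

The usual measurement sets a workload, waits for the steady state and records the temperatures. Tang et al. [2] use one such experiment per unit to identify the recirculation coefficients, and Moore et al. [3] use one per group of servers. Temperature balancing heuristics [4] avoid the identification, but we know of no bound on their number of steps that is uniform over airflows.

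An experiment multiplies a vector by the inverse of a nonsymmetric M-matrix, and no experiment gives a product with the transpose. For general linear systems such one-sided access requires order $n$ products, even with perfect conditioning [5]; see also [6], [7]. The closest positive result is due to Jambulapati et al. [8], who recover a *symmetric* M-matrix from products with its inverse and thereby solve unconstrained linear systems. Bound constraints are treated by Chen, Peng and Wang [9] for a Laplacian that is symmetric and explicitly known. In a data center the air moves in one direction, the matrix is unknown, and so is the set of racks at capacity. To our knowledge, no bound better than $n$ experiments is available for this problem.

This paper makes two contributions, both for identical racks with positive idle power and exact readings. First, polylogarithmically many experiments approximate the optimum in both cases characterized in [1], without prior information about the airflow or its conditioning. The key step is a dimension-free inequality for Schur complements. It shows that one symmetric preconditioner serves all sets of active constraints at once. Second, in the remaining case, where some rack is idle at the optimum, there is a sharp barrier. Under a common temperature threshold, polylogarithmically many experiments give a factor $2+\varepsilon$ in peak temperature rise, while any fixed factor below 2 costs as much as full identification, up to a constant.

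Several tools are borrowed. The continuation through regularized inverses follows [8]. Sums of symmetrized Laplacians serve as norms in the directed solver of Cohen et al. [10], and Lemma 3 is a discrete relative of Kato's comparison of fractional powers [11]. Lemma 4 is the proximal point method [12]. Section V-B uses random projections as in [13], multiplicative weights, and a certificate in the spirit of the cut-matching game [14].

Section II gives the model and Section III states the results. Section IV studies the schedule that balances the temperatures, and Section V computes it from experiments. Section VI proves the lower bound.

**Notation:** The vector of ones is $\mathbf 1$ and the unit vectors are $\mathbf e_i$. The relation $\le$ is entrywise and $\preceq$ is the semidefinite order. We write $\operatorname{sym}A=(A+A^\top)/2$, and $\|\cdot\|$ for the Euclidean and spectral norms. For $H\succeq0$ and a vector or matrix $U$ we put $\|U\|_H^2=\operatorname{tr}(U^\top HU)$. Restrictions to an index set $S$ are written $h_S$ and $G_{SS}$. An *edge* $e$ labels one of the vectors $b_e=\mathbf e_i$ or $b_e=\mathbf e_i-\mathbf e_j$ with $i<j$, so there are at most $n^2$ edges. A *Laplacian* is a matrix $\sum_ec_eb_eb_e^\top$ with all $c_e\ge0$.

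## II. System model

### A. Workload and power

There are $n\ge2$ racks. Rack $i$ carries a load $D_i\in[0,D^i_{\max}]$, with $D^i_{\max}>0$, and dissipates the power $P_i=v+wD_i$, where $v,w>0$. The total load satisfies $0<D^*<\mathbf 1^\top D_{\max}$. The set of *schedules* is
$$\mathcal P=\{P:\ v\mathbf 1\le P\le P_{\max},\ \mathbf 1^\top P=P^*\},$$
with $P_{\max}=v\mathbf 1+wD_{\max}$ and $P^*=nv+wD^*$. A rack is *idle* if $P_i=v$ and *full* if $P_i=P^i_{\max}$.

We measure the size of the problem by $\nu=P^*/v$. This lies between $n$ and $n$ times the peak-to-idle power ratio. For the racks simulated in [1] we have $\nu<2.7n$.

### B. Steady-state temperatures

Let $f_i>0$ be the airflow through rack $i$, and let $\gamma_{ij}\ge0$ be the fraction of it that recirculates to rack $j$. With $\rho c_p$ the heat capacity of air per volume, put
$$K=\rho c_p(I-\Gamma^\top)\operatorname{diag}(f),\qquad \Gamma=[\gamma_{ij}].$$
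The steady state of the model in [1] satisfies $K(T_{\rm out}-T_{\rm sup}\mathbf 1)=P$, where $T_{\rm out}$ collects the exhaust temperatures and $T_{\rm sup}$ is the supply temperature. Up to the factor $\rho c_p$, the vectors $s=K\mathbf 1$ and $r=K^\top\mathbf 1$ are the flows from and to the cooling unit.

**Assumption 1.** All entries of $s$ and $r$ are positive.

This is assumed throughout, but no lower bound on the entries is needed. We call any matrix with nonpositive off-diagonal entries and positive row and column sums a *flow matrix*.

**Property 1.** A flow matrix $K$ has an inverse $G\ge0$ with $\operatorname{sym}G\succ0$, and
$$h^\top Kh=\tfrac12\sum_{i\ne j}|K_{ij}|(h_i-h_j)^2+\tfrac12\sum_i(s_i+r_i)h_i^2. \tag{1}$$
In particular $\operatorname{sym}K$ is a positive definite Laplacian. For $\mu>0$ and nonempty $S$, both $(G+\mu I)^{-1}$ and $(G_{SS})^{-1}$ are flow matrices.

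*Proof.* These standard facts are verified in Appendix A. ∎

### C. Experiments

An *experiment* runs a schedule $P\in\mathcal P$ and returns the exact steady-state temperature rises
$$T_{\rm out}-T_{\rm sup}\mathbf 1=GP.$$
Thus every experiment serves the whole workload within the capacities. Transients are not observed. A *procedure* chooses experiments adaptively, using random numbers and exact real arithmetic, and then returns a schedule.

## III. Problem formulation

### A. Optimization problem

Given the vector of thresholds $T_{\rm safe}$, the highest safe supply temperature for a schedule is
$$T_{\rm sup}(P)=\min_i\,(T_{\rm safe}-GP)_i .$$
The total power consumption is $(1+1/\mathrm{COP}(T_{\rm sup}))P^*$, where the coefficient of performance COP is increasing [1]. Minimizing energy therefore means solving
$$\bar T_{\rm sup}=\max_{P\in\mathcal P}T_{\rm sup}(P). \tag{2}$$
Let $\Delta^*=\min_{P\in\mathcal P}\|GP\|_\infty$ be the smallest possible peak temperature rise. If all thresholds are equal, (2) is the problem of attaining $\Delta^*$.

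**Problem 1.** Given $\mathcal P$ and $T_{\rm safe}$, but not $K$, solve (2) to a prescribed accuracy with as few experiments as possible.

### B. Number of experiments

Since $\mathcal P$ spans $\mathbb R^n$, $n$ experiments determine $G$. The next two theorems show when one can do substantially better.

**Theorem 1.** *There are an absolute constant $C$ and a procedure with the following property. For $\varepsilon\in(0,\frac12)$ and every airflow satisfying Assumption 1, it performs at most $C\ln^C(\nu/\varepsilon)$ experiments. With probability at least $1-\varepsilon$, its output $P$ satisfies both statements below.*

*(i) If (2) has a solution without idle racks, then $T_{\rm sup}(P)\ge\bar T_{\rm sup}-\varepsilon\Delta^*$, and every temperature rise is within $\varepsilon\Delta^*$ of its value at that solution.*

*(ii) If all thresholds are equal, then $\|GP\|_\infty\le(2+\varepsilon)\Delta^*$.*

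**Theorem 2.** *For every $\delta\in(0,\frac1{10})$ there is a $c>0$ such that, for all large $n$, some set $\mathcal P$ with $\nu\le n/\delta$ has the following property. For every procedure with at most $cn$ experiments there is an airflow satisfying Assumption 1 on which*
$$\Pr\big[\|GP\|_\infty<(2-10\delta)\Delta^*\big]\le\exp(-cn).$$

The proofs are completed in Sections V-C and VI.

## IV. Characterization of the balanced schedule

For $h\in\mathbb R^n$, the *balanced schedule* $\bar P(h)$ is the $P\in\mathcal P$ with
$$(GP-h)^\top(P'-P)\ge0\qquad\text{for all }P'\in\mathcal P. \tag{3}$$
Such a variational inequality has exactly one solution on any nonempty closed convex set when its matrix has a positive definite symmetric part [15]. By linear programming duality, (3) holds if and only if there is a level $\lambda$ such that
$$(GP-h)_i>\lambda\ \Rightarrow\ i\text{ is idle},\qquad (GP-h)_i<\lambda\ \Rightarrow\ i\text{ is full}. \tag{4}$$

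### A. Relation to the optimum

**Theorem 3.**

*(i) A solution of (2) without idle racks equals $\bar P(T_{\rm safe})$.*

*(ii) If all thresholds are equal, then $\|G\bar P(T_{\rm safe})\|_\infty\le2\Delta^*$.*

*(iii) For all $h,h'$ we have $\|G\bar P(h)-G\bar P(h')\|_\infty\le2\|h-h'\|_\infty$.*

The proof uses the maximum principle.

**Lemma 1.** *If a vector $y$ has a positive maximum at $i$, then $(Ky)_i>0$. If $y=G(P-P')$ for distinct schedules, and $y$ is maximal at $i$ and minimal at $j$, then $y_i>0>y_j$, $P_i>P_i'$ and $P_j<P_j'$.*

*Proof.* At a maximum we have $(Ky)_i\ge s_iy_i$. For the second claim, $y\ne0$ and $r^\top y=\mathbf 1^\top(P-P')=0$, so $y$ takes both signs. Apply the first claim to $y$ and $-y$. ∎

*Proof of Theorem 3.* (i) Let $P$ be such a solution and put $\lambda=\max_i(GP-T_{\rm safe})_i$. Suppose that rack $i$ is not full and does not attain this maximum. Consider
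$$x=K\mathbf e_i-\frac{r_i}{\mathbf 1^\top s}\,s,\qquad Gx=\mathbf e_i-\frac{r_i}{\mathbf 1^\top s}\,\mathbf 1 .$$
Up to the factor $w$, the vector $x$ is a column of the matrix $C_3$ of [1]. It has sum zero and is negative outside entry $i$. For small $t>0$, the vector $P+tx$ is therefore a schedule with a higher supply temperature, which is a contradiction. Hence (4) holds.

(ii) A constant shift of $h$ does not affect (3), so let $P=\bar P(0)$, with level $\lambda$. Let $P'$ attain $\Delta^*$. We may assume $P'\ne P$. The rack $j$ of Lemma 1 is not full under $P$, so
$$\lambda\le(GP)_j<(GP')_j\le\Delta^*.$$
The vector $z=G(P-v\mathbf 1)$ has a positive maximum, and by Lemma 1 it is attained at a rack $i$ that is not idle. There $z_i\le(GP)_i\le\lambda$. Hence
$$GP=z+vG\mathbf 1\le\lambda\mathbf 1+GP'\le2\Delta^*\mathbf 1 .$$

(iii) Let $P=\bar P(h)$ and $P'=\bar P(h')$ be distinct, and take $y,i,j$ from Lemma 1. Under $P$, rack $i$ is not idle and rack $j$ is not full, so $(GP-h)_i\le(GP-h)_j$. Likewise $(GP'-h')_j\le(GP'-h')_i$. Adding these inequalities gives $\|y\|_\infty\le y_i-y_j\le2\|h-h'\|_\infty$. ∎

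### B. One norm for all active sets

In this subsection the units are such that $\|G\|\le1$. For integers $j,k\ge0$ define
$$\mu_j=2^{-j},\qquad G_j=G+\mu_jI,\qquad K_j=G_j^{-1},\qquad H_k=\sum_{j=0}^k\operatorname{sym}K_j .$$
By Property 1, $H_k$ is a positive definite Laplacian. Let $\bar P_k(h)$ solve (3) with $G_k$ in place of $G$. The next theorem says that this constrained problem is well conditioned in the norm of $H_k$.

**Theorem 4.** *With an absolute constant $C_1$, for all $x,h,h'$,*
$$\|G_kx\|_{H_k}\le2(k+1)^2\|x\|_{H_k^{-1}}, \tag{5}$$
$$\|\bar P_k(h)-\bar P_k(h')\|_{H_k^{-1}}\le C_1(k+1)^2\|h-h'\|_{H_k}. \tag{6}$$

We prepare the proof with two lemmas and a property of flow matrices. The matrices $G,G_j,K_j$ commute. The identity
$$\|G_jx\|^2=\|Gx\|^2+2\mu_jx^\top Gx+\mu_j^2\|x\|^2$$
shows that
$$\|GK_j\|\le1,\qquad\|\mu_jK_j\|\le1,\qquad\|G_kK_j\|\le1\quad(j\le k). \tag{7}$$
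In particular $\|K_jh\|\le\|K_kh\|$ for $j\le k$. Put $E_j(h)=(h^\top K_jh)^{1/2}$. Substituting $h=G_jx$ gives
$$\sqrt{\mu_j}\,\|K_jh\|\le E_j(h). \tag{8}$$
All of this also holds for $G^\top$, which has the same $E_j$ and $H_k$.

**Lemma 2.** *We have $\frac14I\preceq H_0\preceq I$ and $H_k\preceq H_{k+1}\preceq3H_k$. For $j\le k$,*
$$|u^\top K_jh|\le3\|u\|_{H_k}\|h\|_{H_k}.$$

*Proof.* By $\|G_0\|\le2$, (7) and (8), we have $\frac12\|h\|\le\|K_0h\|\le E_0(h)\le\|h\|$. This gives the bounds on $H_0$, and also $|u^\top K_0h|\le2E_0(u)E_0(h)$. From $K_{l+1}-K_l=\mu_{l+1}K_{l+1}K_l$ and (8),
$$|u^\top(K_{l+1}-K_l)h|\le E_{l+1}(u)E_l(h)/\sqrt2 .$$
Summing over $l<j$ and applying Cauchy–Schwarz proves the last claim. Taking $u=h$ gives $E_{l+1}(h)\le\sqrt2E_l(h)$, and hence $H_{k+1}\preceq3H_k$. ∎

**Lemma 3.** *If a seminorm satisfies $N(h)^2\le a\|h\|\,\|K_kh\|$ for all $h$, then $N(h)^2\le4a(k+1)\|h\|_{H_k}^2$ for all $h$. The same holds with $K_k^\top$ in the hypothesis.*

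*Proof.* Telescoping $GK_j$ gives
$$h=GK_0h+\sum_{j<k}\mu_{j+1}GK_{j+1}K_jh+\mu_kK_kh .$$
Give the first term the index $0$ and the last term the index $k$. By (7) and $\|G\|\le1$, a term $z$ with index $j$ satisfies $\|z\|\le\mu_j\|K_jh\|$ and $\|K_kz\|\le\|K_jh\|$. So $N(z)\le\sqrt a\,E_j(h)$ by (8). Each index occurs at most twice. The triangle inequality and Cauchy–Schwarz finish the proof. ∎

These lemmas do not use the signs of the entries of $K$, and they cannot by themselves handle constraints. For small $t>0$ the matrix $\left(\begin{smallmatrix}t&1\\-1&t\end{smallmatrix}\right)$ has a bounded inverse, but fixing one variable leaves the inverse $1/t$. The following inequality controls this effect for flow matrices.

**Property 2.** There is an absolute constant $C_0$ such that, for every flow matrix $K=G^{-1}$, every nonempty $S$ and every $h$,
$$h_S^\top(G_{SS})^{-1}h_S\le C_0\sum_{i=1}^n|h_i|\,|(Kh)_i| .$$

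*Proof.* See Appendix B. ∎

*Proof of Theorem 4.* For $j\le k$ put $R_j=G_kK_j$. By (7),
$$\|R_j^\top h\|_{H_k}^2\le\sum_{l\le k}\|R_j^\top h\|\,\|K_l^\top R_j^\top h\|\le(k+1)\|h\|\,\|K_k^\top h\| .$$
Lemma 3 gives $\|R_j^\top h\|_{H_k}\le2(k+1)\|h\|_{H_k}$. For $h=G_kx$ it follows that
$$\|h\|_{H_k}^2=\sum_{j\le k}(R_j^\top h)^\top x\le2(k+1)^2\|h\|_{H_k}\|x\|_{H_k^{-1}},$$
which is (5).

Next fix a nonempty $S$, and construct $\hat K_j$ and $\hat H_k$ from $G_{SS}$ in the same way as $K_j$ and $H_k$ from $G$. Thus $\hat K_j=((G_j)_{SS})^{-1}$. Property 2, applied to each $K_j$, gives
$$\|h_S\|_{\hat H_k}^2\le C_0(k+1)\|h\|\,\|K_kh\| .$$
By Lemma 3, $\|h_S\|_{\hat H_k}^2\le4C_0(k+1)^2\|h\|_{H_k}^2$. Lemma 2 for $G_{SS}$ now yields
$$|u_S^\top\hat K_kh_S|\le12C_0(k+1)^2\|u\|_{H_k}\|h\|_{H_k}. \tag{9}$$

Consider a partition of the racks into three sets. We say that $h$ fits the partition if there are $P\in\mathcal P$ and $\lambda$ such that:

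- the racks in the first set are idle, with $(G_kP-h)_i\ge\lambda$;
- the racks in the second set are full, with $(G_kP-h)_i\le\lambda$;
- the racks in the third set $S$ have $(G_kP-h)_i=\lambda$.

In that case $P=\bar P_k(h)$ by (4). The vectors fitting a given partition form a projection of a polyhedron, hence a closed polyhedron. These finitely many polyhedra cover $\mathbb R^n$. By subdividing the segment from $h$ to $h'$, it suffices to prove (6) when both fit the same partition.

Then $x=\bar P_k(h)-\bar P_k(h')$ vanishes outside $S$, so we may assume $S\neq\emptyset$. With $d=h-h'$, the vector $(G_k)_{SS}x_S-d_S$ is constant, and $\mathbf 1^\top x_S=0$. Let $\hat s,\hat r$ be the row and column sums of the flow matrix $\hat K_k$. Solving for the constant gives
$$u^\top x=u_S^\top\hat K_kd_S-\frac{(\hat s^\top u_S)(\hat r^\top d_S)}{\mathbf 1^\top\hat s}.$$
By Cauchy–Schwarz and (1), $(\hat s^\top u_S)^2\le2(\mathbf 1^\top\hat s)\,u_S^\top\hat K_ku_S$. The same bound holds for $\hat r$ and $d_S$, since $\mathbf 1^\top\hat r=\mathbf 1^\top\hat s$. So (9) gives
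$$|u^\top x|\le36C_0(k+1)^2\|u\|_{H_k}\|d\|_{H_k}$$
for all $u$, which is (6). ∎

## V. Experiment-based job scheduling

The matrix $H_k$ depends on the unknown airflow. We first show how to use an approximation of it, and then how to learn one.

### A. Iteration in a known norm

**Lemma 4.** *Let $\mathcal X$ be $\mathcal P$ or $\mathbb R^n$, let $\operatorname{sym}A\succ0$, and let $\bar x(h)$ solve (3) with $A,\mathcal X$ in place of $G,\mathcal P$. Suppose that $Z\succ0$ and $a,b\ge1$ are known, and that for all $x,h,h'$*
$$\|Ax\|_{Z^{-1}}\le a\|x\|_Z,\qquad\|\bar x(h)-\bar x(h')\|_Z\le b\|h-h'\|_{Z^{-1}} .$$
*From any $x^0\in\mathcal X$, a round of $O(a^2b^2)$ products with $A$ gives $x^1\in\mathcal X$ with $\|x^1-\bar x(h)\|_Z\le\frac12\|x^0-\bar x(h)\|_Z$. If $\mathcal X=\mathbb R^n$, then $x^1$ is linear in $(x^0,h)$.*

*Proof.* Change variables so that $Z=I$. Put $\tau=1/(5b)$ and $d=\|x^0-\bar x(h)\|$. Let $x^+$ solve the variational inequality with matrix $A+\tau I$ and vector $h+\tau x^0$. Then $x^+=\bar x(h+\tau(x^0-x^+))$, so
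$$\|x^+-\bar x(h)\|\le\tfrac15\|x^0-x^+\| .$$
It follows that $\|x^0-x^+\|\le\frac54d$ and $\|x^+-\bar x(h)\|\le\frac14d$. The map
$$x\mapsto\operatorname{proj}_{\mathcal X}\Big(x-\frac{\tau}{(a+\tau)^2}\big(Ax-h+\tau(x-x^0)\big)\Big)$$
fixes $x^+$ and has Lipschitz constant at most $(1-\tau^2/(a+\tau)^2)^{1/2}$. A fixed number $O(a^2b^2)$ of iterations from $x^0$ therefore ends within $\frac14d$ of $x^+$. ∎

### B. Learning the norm

We call a matrix $W$ *$\sigma$-adapted* to $H\succ0$ if, for all $u$,
$$u^\top Wu\ge\|u\|_H^2,\qquad\|Wu\|_{H^{-1}}\le\sigma\|u\|_H .$$

**Theorem 5.** *Let $H=\sum_ec_eb_eb_e^\top\succ0$ be an unknown Laplacian, and let $W$ be $\sigma$-adapted to it. Suppose that $\sigma\ge2$, $\alpha\ge1$ and a symmetric $B$ with $B\preceq H\preceq\alpha B$ are known. Put $\ell=\ln(640n\alpha\sigma^2)$. With a number of products with $W$ that is polynomial in $\alpha$, $\sigma$ and $\ln(n/\delta)$, one can compute a matrix $B'$ such that, with probability at least $1-\delta$,*
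$$B'\preceq H\preceq10^6\sigma^8\ell^4B' .$$

The new ratio depends only logarithmically on $\alpha$, so the theorem can be applied repeatedly without accumulating losses. Its proof needs three lemmas. Lemmas 5 and 7 are stated under the hypotheses of the theorem.

**Lemma 5.** *Let $U\ne0$ be an $n\times n$ matrix. With $m$ products with each of $U$ and $W$ one can compute numbers $d_e^U$, called a profile of $U$, such that with probability at least $1-2n^2\exp(-m/32)$,*
$$\frac1\sigma\le\sum_ec_ed^U_e\le1,\qquad\frac{\|b_e^\top U\|^2}{3\sigma\|U\|_H^2}\le d_e^U\le\frac{3\|b_e^\top U\|^2}{\|U\|_H^2}\quad\text{for all }e. \tag{10}$$

*Proof.* Let $\tilde U=U\Xi$, where $\Xi$ is $n\times m$ with independent $N(0,1/m)$ entries. The bound $\Pr[|\chi^2_m/m-1|>\frac12]\le2\exp(-m/32)$ shows that, with the stated probability, every $\|b_e^\top\tilde U\|^2$ lies between $\frac12$ and $\frac32$ times $\|b_e^\top U\|^2$. Since $H$ is a Laplacian, the same comparison holds between $\|\tilde U\|_H^2$ and $\|U\|_H^2$. The number $\omega=\operatorname{tr}(\tilde U^\top W\tilde U)$ lies between $\|\tilde U\|_H^2$ and $\sigma\|\tilde U\|_H^2$. Take $d_e^U=\|b_e^\top\tilde U\|^2/\omega$. ∎

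Every profile below uses fresh random numbers. We assume that all profiles satisfy (10) and bound the failure probability at the end.

**Lemma 6.** *Let $W$ be $\sigma$-adapted to any $H\succ0$, with $\sigma\ge2$. Let $\eta>0$ and $L_1\succeq\dots\succeq L_J\succeq\eta\sigma^2H$. Then the matrices $\Phi_t=I-\eta L_t^{-1}W$ are invertible and*
$$\|\Phi_tu\|_{L_t}^2\le\|u\|_{L_t}^2-\eta\|u\|_H^2 . \tag{11}$$
*If $\|\Phi_J\cdots\Phi_1y\|_{L_J}\le\frac12\|y\|_{L_J}$ for all $y$, then $L_J\preceq4\eta J\sigma^2H$.*

*Proof.* We have $\|\eta L_t^{-1}Wu\|_{L_t}^2\le\eta\|u\|_H^2\le\sigma^{-2}\|u\|_{L_t}^2$, so $\Phi_t$ is invertible. Expanding the square gives
$$\|\Phi_tu-y\|_{L_t}^2\le\|u-y\|_{L_t}^2-\eta\|u\|_H^2+2\eta\sigma\|u\|_H\|y\|_H .$$
For $y=0$ this is (11). In general, the last two terms sum to at most $\eta\sigma^2\|y\|_H^2$. Starting from $u=y$ and using that the $L_t$ decrease, we get
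$$\|\Phi_J\cdots\Phi_1y-y\|_{L_J}^2\le\eta J\sigma^2\|y\|_H^2 .$$
Under the last hypothesis, the left side is at least $\frac14\|y\|_{L_J}^2$. ∎

**Lemma 7.** *Let numbers $d_e\ge0$ with $\sum_ec_ed_e\ge1$ be given. With a number of profiles and products with $W$ that is polynomial in $\alpha,\sigma,\ell$, apart from a factor $m$ in the products, one can compute $c'\ge0$ such that*
$$\sum_ec'_eb_eb_e^\top\preceq H,\qquad\sum_ec_e'd_e\ge\frac1{1024\sigma^3\ell^2}.$$

*Proof.* Keep only the edges with $d_e\ge b_e^\top B^{-1}b_e/(2\alpha n)$, and set $c'_e=0$ on the others. The discarded edges contribute at most $\operatorname{tr}(B^{-1}H)/(2\alpha n)\le\frac12$ to $\sum_ec_ed_e$. So there is a probability vector $p^*$ on the kept edges with $p^*_e\le2c_ed_e$. It is used only in the analysis. Put
$$\eta=\frac1{\alpha\sigma^2},\qquad\theta=\frac{\eta}{64\sigma\ell},\qquad J=\lceil\ell/\theta\rceil,$$
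so that $\ell\le\theta J\le2\ell$.

The procedure runs in phases. A phase starts from $U_0=B^{-1/2}$ and a probability vector $p^0$ on the kept edges, which is uniform in the first phase. In step $t=1,\dots,J$, compute a profile of $U=U_{t-1}$ and call $e$ *steep* if $d_e^U>16\ell d_e$. Obtain $p^t$ from $p^{t-1}$ by multiplying the steep entries by $1-\theta$. Then set
$$L_t=B+\sum_e\frac{p_e^t}{d_e}b_eb_e^\top,\qquad U_t=(I-\eta L_t^{-1}W)U_{t-1},$$
with $L_0$ defined likewise. The matrix $U_t$ is stored as a product, and applying it takes $t$ products with $W$. The $L_t$ decrease and $L_t\succeq B\succeq\eta\sigma^2H$, so Lemma 6 applies.

Let $a_t=\|U_t\|_{L_t}^2$, and let $z$ be the contribution of the steep edges to $a_{t-1}$. By (10), every other edge has $\|b_e^\top U\|^2\le48\sigma\ell d_e\|U\|_H^2$. Together with $B\preceq H$, this gives $a_{t-1}\le z+64\sigma\ell\|U\|_H^2$. By (11),
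$$a_t\le a_{t-1}-\theta z-\eta\|U\|_H^2\le(1-\theta)a_{t-1}.$$
Since $a_0=\operatorname{tr}(B^{-1}L_0)\le3\alpha n$, we get $a_J\le\frac14$. Consequently, for all $y$,
$$\|\Phi_J\cdots\Phi_1y\|_{L_J}=\|U_JB^{1/2}y\|_{L_J}\le\tfrac12\|y\|_B\le\tfrac12\|y\|_{L_J}.$$
Lemma 6 gives $L_J\preceq512\sigma^3\ell^2H$. If $\sum_ep_e^J\ge\frac12$, return $c_e'=p_e^J/(512\sigma^3\ell^2d_e)$, which has the required properties. Otherwise normalize $p^J$ and start the next phase from it.

To count the phases, consider $\sum_ep^*_e\ln p_e$. It starts at no less than $-2\ln n$ and is never positive. By (10), the steep edges of one step have $p^*$-mass at most $1/(8\ell)$. The steps of a phase therefore lower the sum by at most $2\theta J/(8\ell)\le\frac12$. A normalization raises it by more than $\ln2>\frac12+\frac16$. Hence there are at most $1+12\ln n$ phases. ∎

*Proof of Theorem 5.* We first construct a matrix adapted to $H^{-1}$. Since $W$ is adapted to $H$,
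$$\|W^{-1}x\|_H\le\|x\|_{H^{-1}},\qquad x^\top W^{-1}x\ge\sigma^{-2}\|x\|_{H^{-1}}^2 .$$
Lemma 4 applies on $\mathbb R^n$ with $A=W$, $Z=B$, $a=\alpha\sigma$ and $b=1$. Running $O(\ln(\alpha\sigma))$ rounds from zero defines a linear map $V_0$ with $\|V_0x-W^{-1}x\|_H\le\|x\|_{H^{-1}}/(2\sigma^2)$. Then $V=2\sigma^2V_0$ is $3\sigma^2$-adapted to $H^{-1}$.

Now choose the parameters
$$\zeta=80\sigma^2\ell,\qquad\eta=\frac1{18\alpha\sigma^4\zeta\ell},\qquad J=\lceil\zeta\ell/\eta\rceil,$$
and start from $B_0=B$ and $X_0=B^{1/2}$. In step $t=1,\dots,J$, compute a profile of $U=B_{t-1}^{-1}X_{t-1}$ and apply Lemma 7 to $d=\sigma d^U$. By (10), the resulting Laplacian $L\preceq H$ satisfies
$$\|U\|_L^2\ge\frac{\|U\|_H^2}{3072\sigma^4\ell^2}\ge2\zeta^{-2}\|U\|_H^2 .$$
Set
$$B_t=B_{t-1}+\eta L,\qquad X_t=(I-\eta B_tV)X_{t-1},$$
again storing $X_t$ as a product. We have $B_t\preceq(1+\eta J)H\preceq2\zeta\ell H$. Hence the matrices $B_t^{-1}$ decrease and dominate $9\eta\sigma^4H^{-1}$, so Lemma 6 applies to $V$, $H^{-1}$ and $L_t=B_t^{-1}$.

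Since $\eta L\preceq B_{t-1}$, and $(1+x)^{-1}\le1-x/2$ on $[0,1]$,
$$B_t^{-1}\preceq B_{t-1}^{-1}-\tfrac\eta2B_{t-1}^{-1}LB_{t-1}^{-1}.$$
Let $a_t=\|X_t\|_{B_t^{-1}}^2$, and note that $a_{t-1}=\operatorname{tr}(U^\top X_{t-1})\le\|U\|_H\|X_{t-1}\|_{H^{-1}}$. With (11) we obtain
$$a_t\le a_{t-1}-\eta\zeta^{-2}\|U\|_H^2-\eta\|X_{t-1}\|_{H^{-1}}^2\le(1-2\eta/\zeta)\,a_{t-1}.$$
Since $a_0=n$, it follows that $a_J\le n\exp(-2\ell)$. Using $B_J\preceq2\zeta\ell\alpha B$ and $\ell^2\le\exp(\ell)$,
$$\|X_JB^{-1/2}y\|_{B_J^{-1}}^2\le a_J\|y\|_{B^{-1}}^2\le160n\alpha\sigma^2\exp(-\ell)\,\|y\|_{B_J^{-1}}^2=\tfrac14\|y\|_{B_J^{-1}}^2 .$$
Lemma 6 now gives $B_J^{-1}\preceq72\sigma^4\zeta\ell H^{-1}$. So $B'=B_J/(2\zeta\ell)$ satisfies
$$B'\preceq H\preceq144\sigma^4\zeta^2\ell^2B'\preceq10^6\sigma^8\ell^4B' .$$

The number $M$ of profiles is polynomial in $\alpha,\sigma,\ell$. With $m=\lceil32\ln(2n^2M/\delta)\rceil$, they all satisfy (10) with probability at least $1-\delta$. Each profile costs polynomially many products with $W$. ∎

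### C. The complete procedure

*Proof of Theorem 1.* Write $\Lambda=\ln(\nu/\varepsilon)$.

*Scale.* Run one experiment at a schedule $P^0$ with no idle or full rack. Every vector is a multiple of $P^0$ plus a vector $z$ of sum zero, and $P^0+tz\in\mathcal P$ for small $t>0$. From now on, any product with $G$ therefore costs one experiment.

Choose units such that $v=1$ and $\|GP^0\|_\infty=1/\nu$. Every schedule satisfies $\mathbf 1\le P\le\nu\mathbf 1$. Since $G\ge0$, this gives $\nu^{-2}\le\|G\mathbf 1\|_\infty\le\nu^{-1}$. Hence
$$\|G\|\le\sqrt n\,\|G\mathbf 1\|_\infty\le1,\qquad\Delta^*\ge\nu^{-2}.$$
Let $q=O(\Lambda)$ be the least integer with $\mu_q\le\varepsilon/(4\nu^3)$. Put $\sigma=7(q+1)$, and choose $\alpha=O(\Lambda^{12})$ such that
$$\alpha\ge3\cdot10^6\sigma^8\ln^4(640n\alpha\sigma^2).$$

*Calibration.* We compute matrices with
$$B^{(k)}\preceq H_k\preceq\alpha B^{(k)},\qquad k=0,\dots,q. \tag{12}$$
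By Lemma 2 we can take $B^{(0)}=I/4$. Suppose that $B^{(0)},\dots,B^{(k)}$ are known. For $j\le k$, (5) and Lemma 2 show that Lemma 4 applies on $\mathbb R^n$ with $A=G_j$, $Z=(B^{(j)})^{-1}$, $a=2(q+1)^2$ and $b=3\alpha$. Running $O(\ln(\alpha q))$ rounds from zero defines a linear map $\tilde K_j$ with
$$\|(\tilde K_j-K_j)h\|_{H_j^{-1}}\le\frac{\|h\|_{H_j}}{2(q+1)} .$$
This remains true with $H_k$ in place of $H_j$, because $H_j\preceq H_k$. By Lemma 2 and the definition of $H_k$, the matrix $W=2\sum_{j\le k}\tilde K_j$ is then $\sigma$-adapted to $H_k$.

Theorem 5 with $\delta=\varepsilon/q$ gives $B'\preceq H_k\preceq(\alpha/3)B'$. Since $H_k\preceq H_{k+1}\preceq3H_k$, the choice $B^{(k+1)}=B'$ satisfies (12). The matrices $B^{(j)}$ are stored explicitly, so the costs of the levels add. Each level takes a number of experiments polynomial in $\Lambda$.

*Scheduling.* By Theorem 4 and (12), Lemma 4 applies on $\mathcal P$ with $A=G_q$, $Z=(B^{(q)})^{-1}$, $a=2(q+1)^2$ and $b=O(\alpha q^2)$. The condition number of $Z$ is at most $4\cdot3^q\alpha$, and $\mathcal P$ has diameter at most $2\nu$. So $O(\Lambda)$ rounds from $P^0$ give a schedule $P$ with
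$$\|P-\hat P\|\le\frac{\varepsilon}{2\nu^2},\qquad\hat P=\bar P_q(T_{\rm safe}).$$
By (3), $\hat P=\bar P(T_{\rm safe}-\mu_q\hat P)$. Theorem 3(iii) therefore yields
$$\|GP-G\bar P(T_{\rm safe})\|_\infty\le\frac{\varepsilon}{2\nu^2}+2\mu_q\nu\le\varepsilon\Delta^* .$$
Both claims now follow from Theorem 3(i) and (ii).

With probability at least $1-\varepsilon$ all profiles satisfy (10). If a failed profile makes a step undefined or exhausts the budget of experiments, the procedure stops and returns $P^0$. ∎

## VI. Case study: a hidden hot spot

We now consider a room in which one poorly ventilated rack draws in the exhaust of an unknown group of racks. A good schedule leaves this group idle, but an experiment reveals only one number about it. The argument is akin to lower bounds for adaptive sensing [16].

We use two published facts. A section of a unit cube by an affine subspace of codimension $m$ has volume at most $2^{m/2}$ (Ball [17], together with the Brunn–Minkowski inequality for noncentral sections). The mean of $k$ values drawn without replacement from a list in $[0,2]$ falls more than $\delta$ below the mean of the list with probability at most $\exp(-k\delta^2/2)$ (Hoeffding [18]).

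### A. Data center parameters

Let $N=n-1\ge2/\delta$ and $k=\lceil\delta N\rceil\le2\delta N$. Take
$$v=\delta,\qquad P_{\max}=2\cdot\mathbf 1,\qquad P^*=N+\delta,$$
so that $\nu\le n/\delta$. Choose a $k$-element set $S\subset\{1,\dots,N\}$ and a vector $\xi\in[0,1]^N$ uniformly and independently. For $j\le N$ put
$$a_j=\frac{\delta\xi_j}N+\begin{cases}(1-2\delta)/k,&j\in S,\\0,&j\notin S.\end{cases}$$
Let $\rho c_pf_i=1$ for all racks, $\gamma_{jn}=\delta a_j$ for $j\le N$, and $\gamma_{nn}=1-\delta$. All other entries of $\Gamma$ are zero. Assumption 1 holds because $\sum_ja_j\le1-\delta$. The temperature rises are
$$(GP)_j=P_j\quad(j\le N),\qquad(GP)_n=\frac{P_n}\delta+\sum_{j\le N}a_jP_j . \tag{13}$$

### B. Lower bound

*Proof of Theorem 2.* Leave rack $n$ and the racks of $S$ idle, and load the others equally. Each loaded rack has power at most $1/(1-2\delta)\le1+3\delta$, and $(GP)_n\le1+\delta+2\delta$. Hence $\Delta^*\le1+3\delta$.

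Say that a schedule *avoids* $S$ if its mean power on $S$ is below $1-2\delta$. If it does not, then by (13)
$$(GP)_n\ge1+(1-2\delta)^2\ge(2-10\delta)\Delta^* .$$
Every schedule has mean power at least $1-\delta$ on the first $N$ racks. A fixed schedule therefore avoids $S$ with probability at most $\exp(-\delta^3N/2)$.

Now fix the random numbers of a procedure with at most $m=\lceil cn\rceil<N$ experiments. By (13), an experiment reveals one linear functional of $z=Na/\delta$. By orthogonalizing and adding queries, we may assume that exactly $m$ adaptively chosen orthonormal functionals are observed. The output is a function $P(y)$ of their values $y\in\mathbb R^m$, and
$$\|y\|\le\|z\|\le R:=2\delta^{-2}\sqrt N .$$

Given $S$, the vector $z$ is uniform on a unit cube. By Fubini's theorem, applied to one query at a time, the density of $y$ equals the $(N-m)$-dimensional volume of the section of this cube that is consistent with $y$. It is thus at most $2^{m/2}$. The ball of radius $R$ in $\mathbb R^m$ has volume at most $(18R^2/m)^{m/2}$, so
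$$\begin{aligned}\Pr[\text{the output avoids }S]&\le2^{m/2}\int_{\|y\|\le R}\Pr_S[P(y)\text{ avoids }S]\,dy\\&\le\Big(\frac{144N}{\delta^4m}\Big)^{m/2}\exp(-\delta^3N/2).\end{aligned}$$
For $c$ small in terms of $\delta$ and $n$ large, this is at most $\exp(-cn)$. The bound survives averaging over the random numbers of the procedure, and hence it holds for at least one airflow. ∎

## VII. Conclusions and future work

For identical racks with positive idle power, the optimum of [1] can be approached without identifying the airflow, provided that it leaves no rack idle. Polylogarithmically many exact steady-state experiments suffice, and fully loaded racks are no obstacle. When idle racks are allowed and the thresholds are equal, the same effort gives a factor $2+\varepsilon$ in peak temperature rise. The worst-case cost of any fixed factor below 2 is $\Theta(n)$ experiments.

The upper bound is asymptotic. Its exponent is large and has not been optimized, and at realistic sizes the procedure uses more experiments than direct identification. Finding the true exponent and accounting for sensor noise remain open. So does the case of racks with different power slopes, where energy minimization no longer reduces to (2).

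## VIII. Appendix

### A. Proof of Property 1

We can write $K=\operatorname{diag}(K)(I-Q)$, where $Q\ge0$ has row sums below one. The Neumann series gives $G\ge0$. Identity (1) follows by expanding the squares, and $\operatorname{sym}G=G^\top(\operatorname{sym}K)G\succ0$.

The matrix $I+\mu K$ is a flow matrix, so $Y=(I+\mu K)^{-1}\ge0$. The identities
$$(G+\mu I)^{-1}=(I-Y)/\mu=YK=KY$$
show that this matrix has nonpositive off-diagonal entries, positive row sums $Ys$ and positive column sums $Y^\top r$.

Finally, $(G_{SS})^{-1}$ is the Schur complement of $K$ obtained by eliminating the indices outside $S$ one at a time. Eliminating $l$ gives off-diagonal entries $K_{ij}-K_{il}K_{lj}/K_{ll}\le0$ and row sums $s_i-K_{il}s_l/K_{ll}>0$. The column sums are treated in the same way. ∎

### B. Proof of Property 2

The proof follows Burkholder's method of special functions [19]. We need a $C^1$ function $\Psi(a,b)$ on $\mathbb R^2$ and an absolute constant $C_2$ such that
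$$\Psi\text{ is }\tfrac14\text{-strongly convex},\qquad\Psi_b(a,a)=0,\qquad|\Psi_a(a,b)|\le C_2|a| . \tag{14}$$

Let $\phi(t)=\arctan(t-1)$. Define $g(a,b)=a^2\phi(b/a)$ for $a\ne0$, and $g(0,b)=0$. With $t=b/a$ we have
$$g_a=a(2\phi-t\phi'),\qquad g_b=a\phi',$$
$$g_{aa}=2\phi-2t\phi'+t^2\phi'',\qquad g_{ab}=\phi'-t\phi'',\qquad g_{bb}=\phi'' .$$
All functions of $t$ appearing here are bounded, and $|\phi''|\le3\sqrt3/8<\frac23$. Since $g=O(a^2)$ and $\nabla g=O(|a|)$, the function $g$ is $C^1$ on all of $\mathbb R^2$. Put
$$\Psi(a,b)=\beta a^2+\tfrac12b^2-g(a,b).$$
For $a\ne0$ we have $\Psi_{bb}\ge\frac13$, while $\Psi_{ab}$ and $\Psi_{aa}-2\beta$ are bounded. For a large absolute constant $\beta$, the Hessian is therefore at least $\frac14I$ off the line $a=0$. This gives strong convexity along every segment that meets the line at most once, and along the remaining segments by continuity. The other two conditions in (14) follow from $\phi'(1)=1$ and the formula for $g_a$.

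Let $x$ equal $(G_{SS})^{-1}h_S$ on $S$ and zero elsewhere, and put $y=Gx$. Then $y=h$ on $S$ and $Ky=0$ outside $S$, and
$$y^\top Ky=h_S^\top(G_{SS})^{-1}h_S .$$
Add the cooling unit as node $0$. For distinct racks put $c_{ij}=-K_{ij}$, and put $c_{i0}=s_i$, $c_{0j}=r_j$ and $c_{ii}=0$. Conservation of air says that $\sum_jc_{ij}=\sum_jc_{ji}$ for $i=0,\dots,n$.

Let $z_i=(h_i,y_i)$ and $z_0=(0,0)$, and note that $\nabla\Psi(z_0)=0$. Strong convexity gives
$$\nabla\Psi(z_i)\cdot(z_i-z_j)\ge\Psi(z_i)-\Psi(z_j)+\tfrac18(y_i-y_j)^2 .$$
Multiply by $c_{ij}$ and sum over all $i,j$. The values of $\Psi$ cancel by conservation of air, and (1) gives
$$\sum_{i=1}^n\big[\Psi_a(z_i)(Kh)_i+\Psi_b(z_i)(Ky)_i\big]\ge\tfrac14\,y^\top Ky .$$
Each product $\Psi_b(z_i)(Ky)_i$ vanishes, because its first factor is zero on $S$ and its second factor is zero outside $S$. By (14),
$$y^\top Ky\le4C_2\sum_{i=1}^n|h_i|\,|(Kh)_i| . \qquad ∎$$
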